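# The Matrix-Vector Complexity of the $M$-Hilbert-Schmidt Independence Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert-Schmidt independence criterion (HSIC) measures the joint dependence of $M$ random variables through the Hadamard product of their Gram matrices. Each of these matrices can often be multiplied by a vector quickly, but their Hadamard product generally cannot. The Nyström $M$-HSIC estimator uses one product with each Gram matrix per landmark. Its $n^{-1/2}$ guarantee requires between $\sqrt n$ and $n$ landmarks, depending on the spectral decay.

We determine, up to logarithmic factors, how many products are really needed. For every $M\ge2$, about $n^{1/3}$ products are sufficient for all bounded kernels and all distributions, and this many are necessary in the worst case. For normalized kernels with effective dimension $O(\lambda^{-\gamma})$, the optimal number is $n^{\gamma/(2+\gamma)}$. For estimators that query the marginals separately, as uniform Nyström methods do, it is $n^{\gamma/(1+\gamma)}$. The proposed estimator is asymptotically equivalent to the quadratic-time one.

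## 1 Introduction

Kernels allow probability distributions on very general domains to be compared as elements of a Hilbert space. The distance between a joint distribution and the product of its marginals is HSIC (Gretton et al., 2005). Its version for $M\ge2$ components is a standard tool in joint independence testing and causal discovery (Pfister et al., 2018). The classical estimator converges at the minimax rate $n^{-1/2}$ (Kalinke and Szabó, 2024; Cribeiro-Ramallo et al., 2026), but it reads all $M$ Gram matrices in full.

Zhang et al. (2018) accelerate the case $M=2$ with low-rank approximations. Kalinke and Szabó (2023) handle general $M$ by reading $n'$ random columns of each Gram matrix. They obtain the rate $n^{-1/2}$ with $n'\approx n^{1/(2-\gamma)}$ when the effective dimension is $O(\lambda^{-\gamma})$. Leverage-score sampling lowers the number of columns to about $n^\gamma$ (Chatalic et al., 2025). Both counts become $n$ in the absence of spectral decay. Other accelerations, developed for two-sample testing, rely on conditions on the kernel and the data (Domingo-Enrich et al., 2023) or on particular kernels in fixed dimension (Choi et al., 2026).

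Reading a column amounts to multiplying by a coordinate vector. For many kernels, multiplying by an arbitrary vector costs about the same. Examples are regularized Laplacian kernels on graphs, kernels with sparse features, stationary kernels on grids, and half-integer Matérn kernels on the line. This suggests measuring an estimator by its number of products with the *marginal* Gram matrices. Gardner et al. (2018) use this type of access for Gaussian processes with product kernels. To our knowledge, the complexity of HSIC under it was not known for any $M$. Table 1 gives the answer.

**Table 1.** Products per Gram matrix that guarantee error $O_P(n^{-1/2})$, for fixed $M\ge2$ and up to logarithms.

| Estimator | No spectral assumption | Effective dimension $O(\lambda^{-\gamma})$ |
|---|---|---|
| V-statistic (Pfister et al., 2018) | $n$ | $n$ |
| Nyström $M$-HSIC (Kalinke and Szabó, 2023) | $n$ | $n^{1/(2-\gamma)}$ |
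| Leverage-score embeddings (Chatalic et al., 2025) | $n$ | $n^{\gamma}$ |
| **Proposed, separate** (optimal among separate estimators) | $n^{1/2}$ | $n^{\gamma/(1+\gamma)}$ |
| **Proposed** (optimal) | $n^{1/3}$ | $n^{\gamma/(2+\gamma)}$ |

This paper has three **contributions**.

1. We construct an estimator that reproduces the V-statistic up to $o_P(n^{-1/2})$ from $\tilde O(n^{1/3})$ products and $\tilde O(n^{5/3})$ further operations. It works on any domain, its cost is polynomial in $M$, and it improves under spectral decay.
2. We prove matching lower bounds on the number of products, valid for all adaptive randomized estimators and every $\gamma\in(0,1]$.
3. We show that optimality requires the queries to one marginal to depend on the answers from the others, and we find the optimal exponent when this is forbidden.

Several ingredients come from randomized linear algebra. Deflation followed by random probing is the principle of Hutch++ and Nyström++ (Meyer et al., 2021; Persson et al., 2022). Polynomials of a matrix are used for Gaussian sampling by Chow and Saad (2014), and for multilevel trace estimation by Hallman and Troester (2022). The lower bounds use the Gaussian conditioning argument of Simchowitz et al. (2018) and Jiang et al. (2021). Trace estimators assume products with the matrix of interest, and these are not available for a Hadamard product. We overcome this with positive semidefinite multilevel features whose errors can be controlled through any number of Hadamard factors.

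Section 2 fixes the notation and the access model. Section 3 reviews existing estimators, and Section 4 contains the new estimator and the results. Proofs are in the appendix.

## 2 Notations

We write $[M]=\{1,\dots,M\}$, $\mathbf 1$ for the all-ones vector, $\circ$ for the Hadamard product, and $\preceq$ for the positive semidefinite (PSD) order. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The orthogonal projection onto the complement of a subspace $V$ is $P_V^\perp$. The symbol $\tilde O$ hides powers of $\log n$.

**Kernels.** Let $X=(X_m)_{m=1}^M\sim\mathbb P$, with marginals $\mathbb P_m$. The kernels $k_m$ are measurable, have separable reproducing kernel Hilbert spaces, and are scaled so that $k_m(x,x)\le1$. They are *normalized* if $k_m(x,x)=1$ for all $x$. With $k=\otimes_mk_m$ and the mean embedding $\mu_k(\mathbb P)=\mathbb E\,k(\cdot,X)$,
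$$\mathrm{HSIC}_k(\mathbb P)=\big\|\mu_k(\mathbb P)-\otimes_m\mu_{k_m}(\mathbb P_m)\big\|_{\mathcal H_k}.$$
If $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of $\mathbb E[k(\cdot,X)\otimes k(\cdot,X)]$, the effective dimension is $\mathcal N_X(\lambda)=\sum_j\lambda_j/(\lambda_j+\lambda)$.

The class $\mathcal C_1$ consists of all such kernels and distributions. For $\gamma\in(0,1)$, the class $\mathcal C_\gamma$ requires normalized kernels and $\mathcal N_X(\lambda)\le c\lambda^{-\gamma}$ for all $\lambda>0$, where $c\ge5$ is fixed.

**Matrices.** An i.i.d. sample of size $n$ has empirical measure $\hat{\mathbb P}_n$ and marginal Gram matrices $K_1,\dots,K_M$. Put $K_I=\circ_{m\in I}K_m$ and $K_{-m}=K_{[M]\setminus\{m\}}$. For a PSD matrix $A\in\mathbb R^{n\times n}$ with decreasing eigenvalues $\lambda_j(A)$, define
$$t_q(A)=\frac1n\sum_{j>q}\lambda_j(A),\qquad \tau_0(q)=\max_mt_q(K_m),\qquad \tau(q)=\max_{\emptyset\ne I\subseteq[M]}t_q(K_I).$$
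Then $\tau_0(q)\le\tau(q)\le1$. The map $t_q$ is monotone, and it is concave by Ky Fan's principle.

The Nyström approximation of $A$ on a subspace $V$ with basis matrix $Z$ is
$$A\langle V\rangle=AZ(Z^\top AZ)^-Z^\top A=A^{1/2}\Pi A^{1/2},$$
where $^-$ is the pseudoinverse and $\Pi$ projects onto $A^{1/2}V$. It costs $\dim V$ products with $A$. The residual $A-A\langle V\rangle$ is PSD, vanishes on $V$, and decreases as $V$ grows. For an index set $I$, $A\langle I\rangle$ refers to the corresponding coordinate subspace.

**Access model.** An estimator sees the sample, may be randomized, and computes with exact real numbers. It accesses the kernels only through adaptively chosen products $v\mapsto K_mv$. It is *separate* if the vectors submitted to $K_m$ depend only on the sample, a common random seed, and earlier answers from $K_m$. Its output may depend on all answers.

## 3 Existing HSIC Estimators

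### 3.1 Classical HSIC Estimator (V-HSIC)

For symmetric $n\times n$ matrices $A_1,\dots,A_M$, let $S(A_1,\dots,A_M)=n^{-2}\mathbf 1^\top(\circ_mA_m)\mathbf 1$ and
$$Q(A_1,\dots,A_M)=S(A_1,\dots,A_M)+\frac{\prod_m\mathbf 1^\top A_m\mathbf 1}{n^{2M}}-\frac{2\,\mathbf 1^\top\big(\circ_m(A_m\mathbf 1)\big)}{n^{M+1}}.$$
The V-statistic is $h:=\mathrm{HSIC}_k(\hat{\mathbb P}_n)=Q(K_1,\dots,K_M)^{1/2}$. We use two properties of $Q$.

- **(Q1)** $Q$ is multilinear, and it is nonnegative and monotone on PSD arguments. Indeed, $Q=\langle T,(\otimes_mA_m)T\rangle$ with $T=n^{-1}\sum_ie_i^{\otimes M}-(\mathbf 1/n)^{\otimes M}$.
- **(Q2)** If $A_m\mathbf 1=0$ for some $m$, then $Q=S$.

### 3.2 Nyström Method and Trace Estimation

The Nyström estimators of Zhang et al. (2018) and Kalinke and Szabó (2023) use only the vectors $K_me_i$ for random indices $i$. They are therefore separate.

For $M=2$, one has $h^2=n^{-2}\operatorname{tr}(HK_1HK_2)$ with $H=I-\mathbf 1\mathbf 1^\top/n$. This allows an approach in the style of Hutch++: treat low-rank parts exactly, and estimate the contribution of the residuals $R_1,R_2$ by averaging $g^\top R_1R_2g$ over Gaussian vectors $g$. For $M=3$, the same approach would need products with $K_2\circ K_3$, which the marginal oracles do not provide.

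## 4 Proposed HSIC Estimator

We replace each $K_m$ by an explicit random PSD matrix $\hat K_m$ of low rank and evaluate $Q$ on these matrices. Each $\hat K_m$ consists of a Nyström part and of nearly unbiased random features for the residual. Such features would normally require a square root of the residual. The next lemma, a matrix form of the identity $\sin^2\theta=\sin^4\theta+\frac14\sin^22\theta$, avoids the square root.

**Lemma 4.1 (Multilevel sum of squares).** Let $y_0(x)=x$ and $y_{s+1}=4y_s(1-y_s)$. If $0\preceq R\preceq aI$ with $a>0$, then for every $J\ge1$,
$$R=\sum_{s=0}^{J-1}D_s+E,\qquad D_s=a4^{-s}y_s(R/a)^2,\qquad E=a4^{-J}y_J(R/a).$$
All summands are PSD and vanish on $\ker R$. Moreover $\|D_s\|\le a4^{-s}$ and $\|E\|\le a4^{-J}$. Applying $D_s^{1/2}=\sqrt a\,2^{-s}y_s(R/a)$ to a vector takes $2^s$ products with $R$.

From one level to the next, the cost of a feature doubles and the norm bound drops by a factor of four. Expensive levels therefore need few features.

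Assume $2\le M\le n$. Choose $q=2^J$ with $2\log n\le q\le n$, and choose $q'\in[n]$. The estimator is defined as follows.

1. **Marginal sketches.** Draw a standard Gaussian $\Omega\in\mathbb R^{n\times32q}$, and compute $L_m^0=K_m\langle\operatorname{range}\Omega\rangle$ for all $m$.

2. **Alignment.** The entries of $G_m=\circ_{l\ne m}L_l^0$ are now available without further products. Select columns of $G_m$ by Theorem A.1 with parameter $q$. Let $V_m$ be spanned by these columns, the columns of $\Omega$, and $\mathbf 1$. Put $L_m=K_m\langle V_m\rangle$ and $R_m=K_m-L_m$.

3. **Scale.** With $t=\lceil2\log_2n\rceil$ and a fresh standard Gaussian vector $g$, put $a_m=2\|R_m^tg\|^{1/t}$.

4. **Features.** Let $D_{m,s}$ and $E_m$ be given by Lemma 4.1 for $(R_m,a_m)$, and put $p_s=M+q2^{-s}$. With independent standard Gaussian vectors $g_{m,s,j}$, set
$$z_{m,s,j}=\sqrt{a_m}\,2^{-s}y_s(R_m/a_m)g_{m,s,j},\qquad \hat K_m=L_m+\sum_{s=0}^{J-1}\frac1{p_s}\sum_{j=1}^{p_s}z_{m,s,j}z_{m,s,j}^\top .$$
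If $a_m=0$, take $D_{m,s}$, $E_m$ and $z_{m,s,j}$ to be zero. Define $\hat h=Q(\hat K_1,\dots,\hat K_M)^{1/2}$.

5. **Evaluation.** Write $(\hat K_m)_{ij}=\langle f_m^i,f_m^j\rangle$ using the explicit factors. Put
$$\xi_i=\otimes_mf_m^i,\qquad \xi_0=\otimes_m\Big(\frac1n\sum_if_m^i\Big),\qquad \zeta=\frac1n\sum_{i=1}^n\xi_i-\xi_0,$$
so that $\hat h=\|\zeta\|$. Apply Theorem A.1 with parameter $q'$ to $\hat K=\circ_m\hat K_m$. Let $\Pi$ project onto the span of $\xi_0$ and the selected $\xi_i$. With the sketch $\mathcal S$ of Lemma A.2, output
$$\tilde h=\big(\|\Pi\zeta\|^2+\|\mathcal S(\zeta-\Pi\zeta)\|^2\big)^{1/2}.$$

Step 5 makes no products and only serves to evaluate $\hat h$ quickly. The **separate variant** omits the columns of $G_m$ from $V_m$.

**Lemma 4.2 (Cost).** Both variants use $O(q(M+\log n))$ products with each $K_m$ and $\tilde O(M^2n(q+q')^2)$ further arithmetic operations.

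The main step of the analysis is to follow the noise of the features through the Hadamard product. Let $B_m=P_{V_m}^\perp K_{-m}P_{V_m}^\perp$. This is the part of the other components that interacts with $R_m$.

**Lemma 4.3 (Error propagation on Hadamard products).** Condition on Steps 1–3, and suppose that for all $m$,
$$\|R_m\|\le a_m\le n\alpha,\quad \operatorname{tr}R_m\le n\alpha',\quad \|B_m\|\le n\beta,\quad \operatorname{tr}B_m\le n\beta'.$$
Then
$$\big(\mathbb E(\hat h-h)^2\big)^{1/2}\le\sqrt{\frac{M\alpha\beta'}{q^2}}+\sqrt{\frac{2M\alpha\beta}{q}+\frac{5M^2\alpha\alpha'}{q^2}}.$$

Step 1 makes $\alpha$ small and Step 2 makes $\beta$ small. This gives a guarantee for every data set.

**Proposition 4.1 (Error bound).** For every sample there is an event $\mathcal E$, of probability at least $1-6/n$ over the randomness of the estimator, such that
$$\big(\mathbb E[1_{\mathcal E}(\tilde h-h)^2]\big)^{1/2}\le\frac{80M\,\tau(q)}{q^{3/2}}+\frac{\sqrt{\tau(q')}}{q'^{\,3/2}}.$$
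For the separate variant, the first term is replaced by $80M\sqrt{\tau_0(q)}/q$.

The resulting rates in $q$ cannot be improved.

**Proposition 4.2 (Lower bounds).** For every $\gamma\in(0,1]$ there is $c_\gamma>0$ with the following property. Let $M\ge2$ and $n,q\ge1$. For every estimator that makes at most $q$ products, there is an instance in $\mathcal C_\gamma$ on which its error for $\mathrm{HSIC}_k(\mathbb P)$ is, with probability at least $3/4$, at least
$$c_\gamma\,q^{-\frac{2+\gamma}{2\gamma}}.$$
For separate estimators, the same holds with $c_\gamma\,q^{-(1+\gamma)/(2\gamma)}$.

Combining the two propositions gives the main result.

**Theorem 4.1 (Matrix-vector complexity of HSIC).** Let $\gamma\in(0,1]$ and $2\le M\le n$.

1. With $\tilde O(Mn^{\gamma/(2+\gamma)})$ products per marginal and $\tilde O(M^2n^{1+2\gamma/(1+2\gamma)})$ further operations, the proposed estimator satisfies, uniformly over $\mathcal C_\gamma$,
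$$|\tilde h-\mathrm{HSIC}_k(\hat{\mathbb P}_n)|=o_P(Mn^{-1/2}),\qquad |\tilde h-\mathrm{HSIC}_k(\mathbb P)|=O_P(Mn^{-1/2}).$$
2. For each fixed $M$, every estimator with error $O_P(n^{-1/2})$ uniformly over $\mathcal C_\gamma$ needs $\Omega(n^{\gamma/(2+\gamma)})$ products in the worst case.
3. For separate estimators, both bounds on the number of products hold with exponent $\gamma/(1+\gamma)$.

**Remark 1.**

- **No spectral assumption.** For $\gamma=1$, the theorem covers all bounded kernels and all distributions. The optimal exponent is $1/3$, and separate estimators cannot go below $1/2$.
- **Same limit laws.** Fix $M$. Whenever $\sqrt n\,h=O_P(1)$, part 1 gives $n\tilde h^2-nh^2\to0$ in probability. Hence the estimator has the limit distributions of V-HSIC under independence and under local alternatives.
- **Other quadratic forms.** The proof of Proposition 4.1 remains valid with $S$ in place of $Q$ and $\xi_0=0$. Absorbing signs $w\in\{\pm1\}^n$ into $K_1$ gives the same bound for $n^{-1}(w^\top K_{[M]}w)^{1/2}$. This includes the maximum mean discrepancy of two equally sized samples under a product kernel.
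- **Scope.** If products take near-linear time, the total runtime is $\tilde O(M^2n^{5/3})$ or less. If they must be formed entry by entry, the estimator does not save time. The lower bounds concern estimation with black-box kernels. They leave open whether testing alone needs fewer products.

## A Appendix

### A.1 External Theorems and Lemmas

**Theorem A.1 (Column selection; Musco and Musco, 2017, fixed-sample-size version).** Given entry access to a PSD matrix $A\in\mathbb R^{n\times n}$ and $q\in[n]$, a randomized algorithm reads $O(nq\log n)$ entries, uses $O(nq^2\log^2n)$ operations, and returns a set $I$ of $O(q\log n)$ indices. With probability at least $1-n^{-2}$,
$$\|A-A\langle I\rangle\|\le n\,t_q(A)/q.$$

A run that exceeds these budgets is stopped and counted as a failure.

**Theorem A.2 (TensorSketch; Pagh, 2013; Avron et al., 2014).** There is an absolute constant $C_0\ge1$ such that, for all $r_1,r_2,b$, some random linear map $\mathcal T:\mathbb R^{r_1}\otimes\mathbb R^{r_2}\to\mathbb R^b$ satisfies
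$$\mathbb E\|\mathcal Tv\|^2=\|v\|^2,\qquad \operatorname{Var}\|\mathcal Tv\|^2\le C_0\|v\|^4/b\qquad\text{for all }v.$$
It can be applied to an elementary tensor in $O(r_1+r_2+b\log b)$ operations.

**Theorem A.3 (Gaussian matrices; Davidson and Szarek, 2001; Halko et al., 2011, Section 10).** Let $G\in\mathbb R^{r\times\ell}$ be standard Gaussian, let $F$ be fixed, and let $u>0$. Each of the following holds with probability at least $1-e^{-u^2/2}$:
$$\|FG\|\le\|F\|_F+\|F\|(\sqrt\ell+u),\qquad \sigma_{\min}(G)\ge\sqrt\ell-\sqrt r-u\quad(r\le\ell).$$

We also use Schur's product theorem: if $A,D\succeq0$, then $A\circ D\succeq0$. Applying it to $\|A\|I-A$, and comparing diagonals, gives
$$\|A\circ D\|\le\|A\|,\qquad \operatorname{tr}(A\circ D)\le\operatorname{tr}A\qquad\text{whenever }\max_iD_{ii}\le1.\tag{1}$$

### A.2 Proofs

#### A.2.1 Proof of Lemma 4.1

The recursion reads $y_s=y_s^2+y_{s+1}/4$. Iterating it gives $x=\sum_{s<J}4^{-s}y_s(x)^2+4^{-J}y_J(x)$. Each $y_s$ maps $[0,1]$ into itself and vanishes at $0$. The spectral theorem now gives the decomposition and its properties.

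Finally, $y_s(x)=(1-T_{2^s}(1-2x))/2$, where $T_j$ is the Chebyshev polynomial of degree $j$. The three-term recurrence applies it with $2^s$ products. ∎

#### A.2.2 Two Auxiliary Lemmas

The first lemma follows the analysis of Halko et al. (2011). The second uses the composition idea of Ahle et al. (2020).

**Lemma A.1.** Let $A\in\mathbb R^{n\times n}$ be PSD and let $\Omega\in\mathbb R^{n\times32q}$ be standard Gaussian. With probability at least $1-2e^{-q}$,
$$\|A-A\langle\operatorname{range}\Omega\rangle\|\le10\,n\,t_q(A)/q.$$

*Proof.* If $n\le2q$, the residual is zero almost surely. Otherwise put $\nu=nt_q(A)/q$. In an eigenbasis, write $A=\operatorname{diag}(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ holds the $2q$ largest eigenvalues. Split the rows of $\Omega$ into $\Omega_1,\Omega_2$ accordingly. Then $\|\Lambda_2\|\le\nu$ and $\operatorname{tr}\Lambda_2\le q\nu$.

The norm of the residual is the maximum of $\|A^{1/2}x\|^2$ over $\|x\|\le1$ with $\Omega^\top A^{1/2}x=0$. For such $x=(x_1,x_2)$ we have $\Omega_1^\top\Lambda_1^{1/2}x_1=-\Omega_2^\top\Lambda_2^{1/2}x_2$, and so
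$$\|A^{1/2}x\|^2\le\nu+\|\Lambda_2^{1/2}\Omega_2\|^2/\sigma_{\min}(\Omega_1)^2.$$
Theorem A.3 with $u=\sqrt{2q}$ bounds this by $\nu+(1+5\sqrt2)^2q\nu/(8q)\le10\nu$. ∎

**Lemma A.2.** There is a random linear map $\mathcal S$ on $(\mathbb R^r)^{\otimes M}$ such that $\mathbb E(\|\mathcal Sv\|-\|v\|)^2\le\|v\|^2/q'^2$ for all $v$. It can be applied to an elementary tensor in $\tilde O(Mr+M^2q'^2)$ operations.

*Proof.* Put $b=\lceil2C_0Mq'^2\rceil$. Apply Theorem A.2 to the first two tensor factors. Apply an independent copy to the result and the third factor, and continue in this way.

Each step maps the current tensor $v$ to $(\mathcal T\otimes I)v$, whose squared norm is a sum of terms $\|\mathcal Tv_j\|^2$ over the slices $v_j$ of $v$. Its conditional mean is $\|v\|^2$. By Minkowski's inequality, its conditional variance is at most $C_0\|v\|^4/b$. Hence
$$\mathbb E\big(\|\mathcal Sv\|^2-\|v\|^2\big)^2\le\big((1+C_0/b)^M-1\big)\|v\|^4\le\|v\|^4/q'^2.$$
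Now use $|x-y|\le|x^2-y^2|/y$ for $x\ge0$ and $y>0$. Elementary tensors remain elementary at each step, which gives the cost. ∎

#### A.2.3 Proof of Lemma 4.2

For each marginal, Steps 1–3 use $O(q\log n)$ products. Step 4 uses $\sum_{s<J}p_s2^s\le Mq+q\log_2q$ products.

An entry of $G_m$ costs $O(Mq)$ operations. A product with $R_m$ costs one product with $K_m$ and $O(nq\log n)$ operations. Therefore Steps 1–4 take $\tilde O(M^2nq^2)$ operations. They give factors of the $\hat K_m$ with $r=O((q+M)\log n)$ columns.

In Step 5, an inner product $\langle\xi_i,\xi_j\rangle$ costs $O(Mr)$. Selecting the columns and computing $\Pi\zeta$ requires $\tilde O(nq')$ such inner products and $\tilde O(nq'^2)$ further operations. The vector $\zeta-\Pi\zeta$ is a known linear combination of $\xi_0,\dots,\xi_n$. By Lemma A.2, it can be sketched in $\tilde O(n(Mr+M^2q'^2))$ operations. ∎

#### A.2.4 Proof of Lemma 4.3

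Put $K_m'=\mathbb E\hat K_m=K_m-E_m$ and $h'=Q(K_1',\dots,K_M')^{1/2}$. Independence and multilinearity give $\mathbb E\hat h^2=h'^2$.

The matrices $D_{m,s}$, $E_m$ and $K_m'$ lie between $0$ and $K_m$, so their diagonal entries are at most one. The matrices $D_{m,s}$, $E_m$ and $z_{m,s,j}z_{m,s,j}^\top$ vanish on $V_m$, which contains $\mathbf 1$. Thus (Q2) applies whenever one of them is an argument of $Q$.

**Bias.** Telescoping, (Q1) and (Q2) give
$$0\le h^2-h'^2\le\sum_m\frac{\operatorname{tr}(E_mK_{-m})}{n^2}=\sum_m\frac{\operatorname{tr}(E_mB_m)}{n^2}\le\frac{M\alpha\beta'}{q^2}.\tag{2}$$

**Decomposition of the variance.** Let $\Delta_{m,s,j}=z_{m,s,j}z_{m,s,j}^\top-D_{m,s}$. These matrices are independent and centered. By multilinearity,
$$\hat h^2-h'^2=\sum_{\emptyset\ne U\subseteq[M]}\ \sum_{\mathbf s,\mathbf j}\ \frac{S\big((\Delta_{m,s_m,j_m})_{m\in U},(K_m')_{m\notin U}\big)}{\prod_{m\in U}p_{s_m}},$$
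where $\mathbf s=(s_m)_{m\in U}$ and $\mathbf j=(j_m)_{m\in U}$. Distinct summands are uncorrelated, because some $\Delta_{m,s,j}$ occurs linearly in one of them and does not occur in the other.

Fix $U$ and $\mathbf s$. Write $F_m=D_{m,s_m}^{1/2}$ and $W=\circ_{m\notin U}K_m'$, with $W=\mathbf 1\mathbf 1^\top$ if $U=[M]$. Since $W\succeq0$, the matrix
$$\rho_{U,\mathbf s}=\frac1{n^2}\sum_{i,i'}W_{ii'}\big(\otimes_{m\in U}F_me_i\big)\big(\otimes_{m\in U}F_me_{i'}\big)^\top$$
is PSD. The numerator above equals $\langle\rho_{U,\mathbf s},\otimes_{m\in U}(g_mg_m^\top-I)\rangle_F$, where $g_m=g_{m,s_m,j_m}$.

The covariance operator of $gg^\top-I$ is twice the projection onto symmetric matrices. The covariance operator of the tensor product therefore has norm at most $2^{|U|}$. Summing over $\mathbf j$ gives
$$\operatorname{Var}\hat h^2\le\sum_{U\ne\emptyset}\sum_{\mathbf s}\Big(\prod_{m\in U}\frac2{p_{s_m}}\Big)\|\rho_{U,\mathbf s}\|\operatorname{tr}\rho_{U,\mathbf s}.\tag{3}$$
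By (Q1) and (Q2), for each $U$,
$$\sum_{\mathbf s}\operatorname{tr}\rho_{U,\mathbf s}=Q\Big(\big(\textstyle\sum_sD_{m,s}\big)_{m\in U},(K_m')_{m\notin U}\Big)\le h'^2.\tag{4}$$

**Terms with $U=\{m\}$.** Here $\rho_{U,s}=n^{-2}F_mWF_m$. Since $W\preceq K_{-m}$ and $F_m$ vanishes on $V_m$, we have $\rho_{U,s}\preceq n^{-2}F_mB_mF_m$. Hence $\|\rho_{U,s}\|\le4^{-s}\alpha\beta$. Using $1/p_s\le2^s/q$ and (4), these terms contribute at most $2M\alpha\beta h'^2/q$ to (3).

**Terms with $|U|\ge2$.** Choose $m\in U$ with the largest level $s_m$, and any other $l\in U$. Let $W'$ be the Hadamard product of $W$ and the remaining matrices $D_{m',s_{m'}}$, $m'\in U\setminus\{m,l\}$. By (1),
$$\|\rho_{U,\mathbf s}\|\le\operatorname{tr}\rho_{U,\mathbf s}=\frac{\operatorname{tr}\big(D_{m,s_m}(D_{l,s_l}\circ W')\big)}{n^2}\le\frac{\|D_{m,s_m}\|\operatorname{tr}D_{l,s_l}}{n^2}\le4^{-s_m}\alpha\alpha'.$$
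The choice of $m$ gives $p_{s_m}p_{s_l}\ge q^24^{-s_m}$, which cancels the dependence on the level. Every other factor $2/p_s$ is at most $2/M$. By (4), these terms contribute at most
$$\frac{4\alpha\alpha'h'^2}{q^2}\sum_{u=2}^M\binom Mu\Big(\frac2M\Big)^{u-2}=\frac{M^2\alpha\alpha'h'^2}{q^2}\Big[\Big(1+\frac2M\Big)^M-3\Big]\le\frac{5M^2\alpha\alpha'h'^2}{q^2}.$$

**Combining the terms.** If $h'=0$, then $\hat h=0$ almost surely. Otherwise,
$$\mathbb E(\hat h-h')^2\le\frac{\operatorname{Var}\hat h^2}{h'^2}\le\frac{2M\alpha\beta}q+\frac{5M^2\alpha\alpha'}{q^2}.$$
Since $0\le h-h'\le(h^2-h'^2)^{1/2}$, inequality (2) completes the proof. ∎

#### A.2.5 Proof of Proposition 4.1

Write $\tau=\tau(q)$. We first bound the failure probabilities of Steps 1–3.

- Lemma A.1 fails for some $K_m$ with probability at most $2Me^{-q}\le2/n$.
- Theorem A.1 fails for some $G_m$ with probability at most $1/n$.
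- Let $v$ be a leading unit eigenvector of $R_m$. Then $\|R_m\|^t|\langle v,g\rangle|\le\|R_m^tg\|\le\|R_m\|^t\|g\|$. So $\|R_m\|\le a_m\le4\|R_m\|$ unless $|\langle v,g\rangle|<2^{-t}$ or $\|g\|>2^t$. Over all $m$, this has probability at most $M(2^{-t}+n4^{-t})\le2/n$.

Condition on an outcome of Steps 1–3 in which none of these failures occurs.

**The residuals.** Put $R_m^0=K_m-L_m^0$. Then $\|R_m\|\le\|R_m^0\|\le10n\tau/q$. Since $R_m\preceq K_m$,
$$\operatorname{tr}R_m\le q\|R_m\|+nt_q(K_m)\le11n\tau.$$

**The other components.** The difference $K_{-m}-G_m$ telescopes into $M-1$ terms. Each is the Hadamard product of some $R_l^0$ with a PSD matrix whose diagonal is at most one. By Schur's theorem and (1),
$$G_m\preceq K_{-m},\qquad \|K_{-m}-G_m\|\le10(M-1)n\tau/q.$$
For the selected set $I$, this gives $\|G_m-G_m\langle I\rangle\|\le nt_q(G_m)/q\le n\tau/q$. The range of $G_m\langle I\rangle$ lies in $V_m$, so
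$$\|B_m\|\le\|K_{-m}-G_m\langle I\rangle\|\le10Mn\tau/q.$$
Since $B_m$ is a compression of $K_{-m}$, we also have $\operatorname{tr}B_m\le q\|B_m\|+nt_q(K_{-m})\le11Mn\tau$.

Lemma 4.3 now applies with $\alpha=40\tau/q$, $\alpha'=11\tau$, $\beta=10M\tau/q$ and $\beta'=11M\tau$. It yields
$$\big(\mathbb E(\hat h-h)^2\big)^{1/2}\le(\sqrt{440}+\sqrt{3000})\frac{M\tau}{q^{3/2}}\le\frac{80M\tau}{q^{3/2}}.$$
For the separate variant, take $\alpha=40\tau_0(q)/q$, $\alpha'=11\tau_0(q)$ and $\beta=\beta'=1$. The resulting bound is at most $80M\sqrt{\tau_0(q)}/q$.

**Evaluation.** The selection in Step 5 fails with probability at most $n^{-2}$. Suppose that it succeeds, and let $I$ be the selected set. As $\Pi\xi_0=\xi_0$,
$$\|\zeta-\Pi\zeta\|^2\le n^{-2}\mathbf 1^\top(\hat K-\hat K\langle I\rangle)\mathbf 1\le t_{q'}(\hat K)/q'.$$
We have $\mathbb E\hat K=\circ_mK_m'\preceq K_{[M]}$. Concavity and monotonicity of $t_{q'}$ give $\mathbb E\,t_{q'}(\hat K)\le\tau(q')$. Moreover,
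$$|\tilde h-\hat h|\le\big|\,\|\mathcal S(\zeta-\Pi\zeta)\|-\|\zeta-\Pi\zeta\|\,\big|.$$
Let $\mathcal E$ be the event that no step fails. Lemma A.2 gives $\mathbb E[1_{\mathcal E}(\tilde h-\hat h)^2]\le\tau(q')/q'^3$, and Minkowski's inequality finishes the proof. ∎

#### A.2.6 Proof of Proposition 4.2

**The instances.** Put $d=100q$, $N=2d$, $\eta=N^{1-1/\gamma}$ and $\theta=1/(6\sqrt d)$. Let $X_1=X_2$ be uniform on $[N]$. Let all other components live on one-point spaces with kernel $1$. Identifying kernels on $[N]$ with $N\times N$ matrices,
$$\mathrm{HSIC}_k^2(\mathbb P)=N^{-2}\operatorname{tr}(Hk_1Hk_2),\qquad H=I-\mathbf 1\mathbf 1^\top/N.\tag{5}$$
For a standard Gaussian $G\in\mathbb R^{d\times d}$, set
$$A_2=\begin{pmatrix}I&\theta G\\\theta G^\top&I\end{pmatrix},\qquad k_2=(1-\eta)\mathbf 1\mathbf 1^\top+\eta A_2.$$
The event $\mathcal G=\{\|G\|\le3\sqrt d\}$ has probability at least $1-e^{-d/2}$ by Theorem A.3. On $\mathcal G$, we have $\frac12I\preceq A_2\preceq\frac32I$, so $k_2$ is a normalized kernel.

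Against general estimators, take
$$k_1=(1-\eta)\mathbf 1\mathbf 1^\top+\eta A_1,\qquad A_1=\begin{pmatrix}I&I/2\\I/2&I\end{pmatrix}.$$
Against separate estimators, take $k_1=(\mathbf 1\mathbf 1^\top+ww^\top)/2$. Here $w=(u,-u)$, and $u$ is uniform on $\{\pm1\}^d$ and independent of $G$. Both choices are normalized kernels.

In both cases, on $\mathcal G$, inequality (1) shows that $k_1\circ k_2$ is a PSD matrix of rank at most two plus a PSD matrix of norm at most $3\eta$. The nonzero eigenvalues $\lambda_j$ of the joint covariance operator are those of $(k_1\circ k_2)/N$. Hence $\lambda_1,\lambda_2\le1$ and $\lambda_j\le3N^{-1/\gamma}$ for $3\le j\le N$. It follows that
$$\mathcal N_X(\lambda)\le\sum_j(\lambda_j/\lambda)^\gamma\le5\lambda^{-\gamma},$$
so the instances belong to $\mathcal C_\gamma$.

**What the products reveal.** Condition on the sample and the random seed, which are independent of $(G,u)$. Extend the estimator arbitrarily outside $\mathcal G$, keeping its query budget. A product with the sample Gram matrix $K_2$ can be simulated from one product with $k_2$. It can therefore be simulated from one product with $G$ and one with $G^\top$.

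Let $V$ and $U$ be the spans of the vectors submitted to $G$ and $G^\top$, respectively. Both have dimension at most $q$. Given the answers, $G$ is distributed as a known matrix plus $P_U^\perp G'P_V^\perp$, where $G'$ is standard Gaussian. This follows by induction over the queries. Each query is determined by the earlier answers, so it conditions a Gaussian law on fixed linear functionals. The unobserved directions form the space $\{Z:ZV=0,\ Z^\top U=0\}$, whose orthogonal projection is $Z\mapsto P_U^\perp ZP_V^\perp$.

Let $Y$ be the right-hand side of (5). It is affine in $G$, so it is Gaussian given the answers and $k_1$. Suppose that its conditional standard deviation is at least $\sigma$, and that $Y\le h_{\max}^2$ on $\mathcal G$. Clipping the output $e$ to $[0,h_{\max}]$ does not increase its error on $\mathcal G$. The conditional probability that $|e^2-Y|\le\sigma/4$ is at most $1/(2\sqrt{2\pi})<1/5$. Outside that event, and on $\mathcal G$,
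$$|e-\sqrt Y|\ge\frac{\sigma}{8h_{\max}}.\tag{6}$$

**General estimators.** Here $Y=\eta^2N^{-2}\operatorname{tr}(WA_2)$, where $W=HA_1H=A_1-\frac3{2N}\mathbf 1\mathbf 1^\top$ is PSD and has trace at most $N$. We may thus take $h_{\max}=\eta\sqrt{3d}/N$.

The off-diagonal block of $W$ is $W_{12}=\frac12I-\frac3{4d}\mathbf 1\mathbf 1^\top$, and the random part of $Y$ is $2\theta\eta^2N^{-2}\langle W_{12},G\rangle_F$. The matrix $P_U^\perp W_{12}P_V^\perp$ acts as $\frac12I$ on $U^\perp\cap V^\perp\cap\mathbf 1^\perp$. Its squared Frobenius norm is therefore at least $(d-2q-1)/4\ge d/8$, and we may take $\sigma=\eta^2/(9N^2)$. The right-hand side of (6) is then at least
$$\frac{\eta}{250\,d^{3/2}}\ge c_\gamma\,q^{-\frac1\gamma-\frac12}.$$

**Separate estimators.** Here $Y=\eta(N-2\theta u^\top Gu)/(2N^2)$, and we may take $h_{\max}^2=3\eta/(4N)$. Because the estimator is separate, its interaction with $K_2$ is independent of $u$. Hence
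$$\mathbb E\big[\|u-P_U^\perp u\|^2+\|u-P_V^\perp u\|^2\big]\le2q.$$
By Markov's inequality, both $\|P_U^\perp u\|^2$ and $\|P_V^\perp u\|^2$ are at least $d/2$, except with probability $0.04$. In that case the conditional standard deviation of $Y$ is
$$\eta\theta N^{-2}\|P_U^\perp u\|\,\|P_V^\perp u\|\ge\frac{\eta}{48\,d^{3/2}}=:\sigma.$$
The right-hand side of (6) is then at least
$$\frac{\sqrt\eta}{250\,d}\ge c_\gamma\,q^{-\frac1{2\gamma}-\frac12}.$$

In both cases, $\mathcal G$ and the stated error bound hold together with probability at least $0.8-0.04-e^{-50}>3/4$. Averaging over $(G,u)$ gives a fixed instance in $\mathcal C_\gamma$ with the required property. ∎

#### A.2.7 Proof of Theorem 4.1

We first show that
$$\mathbb E\,\tau(q)\le Cq^{1-1/\gamma}\quad\text{on }\mathcal C_\gamma,\tag{7}$$
with $C$ depending only on $c$ and $\gamma$. For $\gamma=1$, this is the bound $\tau\le1$.

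Let $\gamma<1$. For nonempty $I\subseteq[M]$, write $K_{[M]}=K_I\circ D$, where $D$ is PSD with unit diagonal. If $P$ is an orthogonal projection of rank $q$, then $0\preceq P\circ D\preceq I$ and $\operatorname{tr}(P\circ D)=q$. Hence
$$\operatorname{tr}(PK_{[M]})=\operatorname{tr}\big((P\circ D)K_I\big)\le\sum_{j\le q}\lambda_j(K_I).$$
This is the majorization of Bapat and Sunder (1985). Since the two matrices have equal traces, $\tau(q)=t_q(K_{[M]})$.

The matrix $K_{[M]}/n$ has the same nonzero eigenvalues as the empirical covariance operator. Projecting that operator off the leading $q$ population eigenvectors gives $\mathbb E\,t_q(K_{[M]})\le\sum_{j>q}\lambda_j$. For $\lambda_j>0$, we have $j/2\le\mathcal N_X(\lambda_j)\le c\lambda_j^{-\gamma}$, so $\lambda_j\le(2c/j)^{1/\gamma}$. Summing proves (7).

**Part 1.** Choose $q\asymp n^{\gamma/(2+\gamma)}\log n$ and $q'\asymp n^{\gamma/(1+2\gamma)}\log n$. Proposition 4.1 and (7) give
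$$\mathbb E\big[1_{\mathcal E}|\tilde h-h|\big]=O\Big(Mq^{-\frac1\gamma-\frac12}+q'^{\,-\frac1{2\gamma}-1}\Big)=o(Mn^{-1/2}),$$
and $\mathcal E$ fails with probability at most $6/n$. Lemma 4.2 gives the costs. By the triangle inequality and telescoping of the tensor product,
$$|h-\mathrm{HSIC}_k(\mathbb P)|\le\|\mu_k(\hat{\mathbb P}_n)-\mu_k(\mathbb P)\|_{\mathcal H_k}+\sum_m\|\mu_{k_m}(\hat{\mathbb P}_{m,n})-\mu_{k_m}(\mathbb P_m)\|_{\mathcal H_{k_m}},$$
where $\hat{\mathbb P}_{m,n}$ is the $m$-th empirical marginal. Each of these $M+1$ terms has expectation at most $n^{-1/2}$.

**Part 2.** By Proposition 4.2, a budget of $q$ products must satisfy $q^{-(2+\gamma)/(2\gamma)}=O(n^{-1/2})$.

**Part 3.** Use the separate variant with $q\asymp n^{\gamma/(1+\gamma)}\log n$ and the same $q'$. The lower bound is the second statement of Proposition 4.2. ∎
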